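# A short proof of the minimal realization theorem for series-parallel networks with three energy storage elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hughes showed that a series-parallel RLC network with at most three energy storage elements is equivalent to one that, in addition, has at most four resistors, and he listed network classes that suffice. We give a short, self-contained proof. Instead of tracking polynomial inequalities, we choose an extremal point of a compact set of realizations and observe that one of its resistors must be absent. The argument treats bicubic and biquadratic impedances together. It also shortens the list: one class and its three symmetric images are redundant. These four classes are not generic, and we prove that all the others are.

## I. Introduction

In this paper, we give a short proof of the main theorem of Hughes [1], which concerns series-parallel networks with at most three energy storage elements and any number of resistors. The theorem says that four resistors always suffice, and it identifies a minimal generating set for the impedances of these networks. By the force-current analogy [2], it also applies to networks of dampers, springs and inerters, where each extra element costs space and money.

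Networks with one type of storage element were treated by Cauer [3]. Lin [4] showed that three resistors suffice for series-parallel networks with two storage elements, and Jiang and Smith [5] characterized the resulting impedances. The corresponding result without the series-parallel restriction is due to Reichert [6], [7]. For bicubic impedances, the essential-regular functions are realized in [8], and networks with at most five elements are studied in [9]. We know of no proof of the theorem for three storage elements other than that in [1].

That proof first reduces the problem to networks with five resistors. It expresses their element values through Bezoutian matrices, converts nonnegativity into systems of polynomial inequalities, and follows a path of equivalent networks until an inequality becomes tight. This yields four realization theorems, one of which is proved in detail.

We keep the reduction to five resistors, the two ways of deforming a network, and a final regrouping step from [1]. (Deforming a network at fixed impedance is itself an older idea; see, e.g., [10].) We replace the algebra by two observations.

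1. If no storage element can be dispensed with, then the realizations with a given structure form a *compact* set. So we can start at an extremal realization, and no path has to be followed.
2. The element values of Lin's ladder networks are *local coordinates* on the biquadratic functions. So a small perturbation of a ladder with positive element values is again such a ladder, and no inequalities have to be computed.

A single argument then replaces the four realization theorems. It also shows that the class $\mathcal N_{25}$ of [1] can be discarded. This corrects a small point, since that class is not generic (Remark 12). No result from network synthesis is assumed: we include proofs of what we need from Cauer and Lin.

The paper is structured as follows. Section II defines the network classes, and Section III gives two elementary transformations. Section IV treats the classical cases, and Section V reduces the remaining case to five resistors. The main results are stated in Section VI and proved in Section VII.

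Our notation is as follows. *Degree* means McMillan degree, and poles at infinity are counted. We write $\mathcal R_n$ for the real rational functions of degree exactly $n$. The coefficients of a coprime numerator and denominator, taken up to a common factor, make $\mathcal R_n$ a manifold of dimension $2n+1$. Numbered statements in [1] refer to its arXiv version.

## II. Network classes and minimality

A *series-parallel network* is built from resistors, inductors and capacitors by series and parallel connections. A resistor may be replaced by a short or open circuit. Short and open circuits can always be eliminated, along with any elements that they make inactive. Two networks are *equivalent* if their impedances agree. They have *the same storage elements* if they have equally many capacitors and equally many inductors.

Let $N$ have impedance $Z(s)$. Exchanging inductors and capacitors gives a network $N^i$ with impedance $Z(1/s)$. Exchanging series and parallel connections and inverting each element's impedance gives the dual $N^d$, with impedance $1/Z(s)$. We put $N^p=(N^i)^d$ and use the same superscripts for classes of networks. The involutions $i$ and $d$ swap the numbers of capacitors and inductors, and $p$ preserves them.

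Let $\mathcal Z_{m,n}$ be the set of impedances of series-parallel networks with at most $m$ capacitors and at most $n$ inductors. Let $\mathcal Z_3$ be the union of these sets over $m+n=3$.

**Definition 1** ([1], [11])**.** The *realizability set* of a class with $n$ storage elements is the set of coefficient vectors $(p_0,\dots,p_n,q_0,\dots,q_n)\in\mathbb R^{2n+2}$ of its impedances $p/q$. The class is *generic* if each of its networks has fewer elements than the dimension of this set.

A *generating set* for $\mathcal Z_{m,n}$ is a set of series-parallel networks, each with at most $m+n$ storage elements, that realizes every member of $\mathcal Z_{m,n}$. It is *minimal* if it is a union of generic classes. The same terms apply to $\mathcal Z_3$.

**Definition 2.** A series-parallel network is *irreducible* if no equivalent series-parallel network has fewer storage elements while having no more capacitors and no more inductors.

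Every member of $\mathcal Z_{m,n}$ has an irreducible realization with at most $m$ capacitors and $n$ inductors. Irreducibility is preserved by $i$ and $d$, and is inherited by subnetworks.

Given $\sigma_1,\dots,\sigma_n\in\{s,1/s\}$, define the *ladder function* $\Phi=\Phi_1$ by

$$\Phi_l=r_l+\frac{1}{k_l\sigma_l+1/\Phi_{l+1}}\quad(1\le l\le n),\qquad \frac1{\Phi_{n+1}}=r_{n+1}. \tag{1}$$

For example, when $n=2$,

$$\Phi=r_1+\cfrac{1}{k_1\sigma_1+\cfrac{1}{r_2+\cfrac{1}{k_2\sigma_2+r_3}}}.$$

The parameters are *admissible* if all $k_l>0$, all $r_l\ge0$, and $r_{l+1}>0$ whenever $\sigma_l=\sigma_{l+1}$. In that case (1) is the impedance of a ladder network with $n$ storage elements and at most $n+1$ resistors, and is the admittance of its dual.

Table I defines classes of such ladders, numbered as in [1]. The class $\mathcal N_1$ consists of the single resistors $R\ge0$. Note that $i$ and $d$ permute $\mathcal N_6$–$\mathcal N_9$.

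**Table I.** Ladder classes (all parameters admissible).

| Class | $\Phi$ is the | $(\sigma_1,\dots,\sigma_n)$ | Storage elements |
|---|---|---|---|
| $\mathcal N_2$ | impedance | $(s)$ | C |
| $\mathcal N_3$ | impedance | $(1/s)$ | L |
| $\mathcal N_4$ | impedance | $(s,s)$ | C, C |
| $\mathcal N_5$ | impedance | $(1/s,1/s)$ | L, L |
| $\mathcal N_6$ | impedance | $(1/s,s)$ | L, C |
| $\mathcal N_7$ | impedance | $(s,1/s)$ | C, L |
| $\mathcal N_8$ | admittance | $(1/s,s)$ | C, L |
| $\mathcal N_9$ | admittance | $(s,1/s)$ | L, C |
| $\mathcal N_{15}$ | impedance | $(s,s,s)$ | C, C, C |

## III. Two elementary transformations

Call $f(z)=(\alpha z+\beta)/(\gamma z+\delta)$ *resistive* if $\alpha,\beta,\gamma,\delta\ge0$ and the determinant $\Delta=\alpha\delta-\beta\gamma$ is positive. Resistive functions are closed under composition and under $f(z)\mapsto1/f(1/z)$. Connecting a resistor in series or in parallel changes both the impedance and the admittance of a network by resistive functions.

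Our first transformation is the classical fact that any sequence of such connections can be replaced by two, after rescaling the network (cf. [1, Lemma 17]).

**Lemma 3.**

(a) Every resistive function can be written as $f(z)=R+1/(G+\lambda/z)$, with $R,G\ge0$ and $\lambda>0$.

(b) A function of degree at most one that is finite and positive for $s>0$ is the impedance of a network from $\mathcal N_1$, $\mathcal N_2$ or $\mathcal N_3$.

*Proof.* For (a), note that $\delta>0$, and take $R=\beta/\delta$, $G=\gamma\delta/\Delta$ and $\lambda=\delta^2/\Delta$. For (b), suppose the function is not constant. Its numerator and denominator do not change sign on $s>0$, so their coefficients can be taken nonnegative. It is then a resistive function of $s$ or of $1/s$, and (a) applies. ∎

The second transformation is one step of a continued fraction expansion. It involves no sign conditions.

**Lemma 4.** Let $n\ge1$. Let $\sigma=s$, or let $\sigma=1/(s+x)$ with $x\in\mathbb R$, and let $\omega$ be the pole of $\sigma$. The relation

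$$F=r+\frac1{k\sigma+V} \tag{2}$$

is a bijection between the following open sets:

- the $F\in\mathcal R_n$ such that $F(\omega)$ is finite and $F-F(\omega)$ has a simple zero at $\omega$;
- the $(r,k,V)\in\mathbb R^2\times\mathcal R_{n-1}$ such that $k\ne0$ and $V(\omega)$ is finite.

Both directions are given by smooth rational functions of the coefficients and of $x$. Explicitly,

$$r=F(\omega),\qquad \frac1k=\lim_{s\to\omega}\sigma\,(F-r),\qquad V=\frac1{F-r}-k\sigma. \tag{3}$$

*Proof.* Change variable to $\tau=1/\sigma$. Write $F=p(\tau)/q(\tau)$ and $V=u(\tau)/v(\tau)$, with $q(0)=v(0)=1$. Then (2) is given by

$$q=v+\tau u/k,\qquad p=rq+\tau v/k.$$

These equations are inverted by $r=p(0)$, $1/k=(p-rq)'(0)$, $v=k(p-rq)/\tau$ and $u=k(q-v)/\tau$. Finally, $\deg F=\deg(k\sigma+V)=\deg V+1$, because $V$ is finite at $\omega$. ∎

**Corollary 5.** Let $\Phi$ be the ladder function of a network from Table I with $n$ storage elements. Then $\Phi\in\mathcal R_n$. Near $\Phi$, the parameters $r_1,\dots,r_{n+1},k_1,\dots,k_n$ are smooth local coordinates on $\mathcal R_n$ and are rational in the coefficients. This holds even if some $r_l=0$, in which case $r_l$ is negative at some nearby points.

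*Proof.* Apply Lemma 4 to each step of (1), starting with $l=n$. We need only check, for $l<n$, that $\Phi_{l+1}$ does not vanish at the pole of $\sigma_l$. If $\sigma_{l+1}=\sigma_l$, its value there is $r_{l+1}>0$. Otherwise $n=2$, and its value is $r_2+1/r_3\in(0,\infty]$. ∎

Lemma 3 also gives the following normal form, which underlies [1, Theorem 15].

**Lemma 6.** Let $N$ be a series-parallel network with two or three storage elements. Then one of $N,N^i,N^d,N^p$ is equivalent to a network with the same storage elements whose impedance is

$$Z=R+\cfrac1{\cfrac1{L(s+x)}+W},\qquad R,x\ge0,\quad L>0. \tag{4}$$

Here $L$ is one of the inductors, and $W$ is the admittance of a series-parallel subnetwork containing the other storage elements.

*Proof.* In the construction of $N$, take the smallest subnetwork that contains all the storage elements. It is a connection of two networks, one of which has exactly one storage element, and all later steps only add resistors. Applying $d$ and then $i$ if necessary, we may assume that the connection is parallel and that this element is an inductor.

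By Lemma 3(a), the network containing this inductor has admittance $G'+1/(R'+L's)$. If the other has admittance $Y$, then Lemma 3(a) gives

$$Z=R+\frac{1}{G+\lambda\big(G'+1/(R'+L's)+Y\big)}.$$

Take $L=L'/\lambda$, $x=R'/L'$ and $W=G+\lambda G'+\lambda Y$. ∎

## IV. The theorems of Cauer and Lin

The two results in this section are known. We include proofs so that the paper is self-contained.

**Lemma 7** (Cauer [3])**.** A series-parallel network with $n\le3$ capacitors and no inductors is equivalent to a network from $\mathcal N_1$, $\mathcal N_2$, $\mathcal N_4$ or $\mathcal N_{15}$ with at most $n$ capacitors. Applying $i$ gives the corresponding statement for inductors.

*Proof.* Let $\mathcal S$ be the set of finite sums $g+\sum_l c_l/(s+x_l)$ with $g,c_l,x_l\ge0$. Its nonzero members are exactly the rational functions, positive for $s>0$, whose finite poles and zeros are simple, lie in $(-\infty,0]$, and alternate starting with a pole on the right. Hence $F\mapsto1/(sF)$ is an involution of $\mathcal S\setminus\{0\}$.

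A series connection adds the functions $Z$, and a parallel connection adds the functions $1/(sZ)$. So the impedance $Z$ of the network lies in $\mathcal S$. It has degree at most $n$, since degree is subadditive and is unchanged by inversion.

If $Z$ is not constant, put $r_1=Z(\infty)$. Then $Z-r_1\in\mathcal S$ has a simple zero at infinity, so $1/(s(Z-r_1))=k_1+F$ with $k_1>0$, $F\in\mathcal S$ and $F(\infty)=0$. Thus

$$Z=r_1+\frac1{k_1s+sF}.$$

If $sF$ is constant, we are done. Otherwise $1/(sF)$ lies in $\mathcal S$, is positive at infinity, and has degree $\deg Z-1$, so we can repeat the step. ∎

**Lemma 8** (Lin [4]; see also [5])**.** A series-parallel network with one inductor and one capacitor is equivalent to a network from $\mathcal N_1$–$\mathcal N_3$ or $\mathcal N_6$–$\mathcal N_9$.

*Proof.* The statement is invariant under $i$, $d$, and scalings of impedance and frequency. By Lemma 6, and Lemma 3(a) applied to $W$, we may therefore assume that the network is obtained by adding resistors to one with admittance

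$$Y=\frac1{a+s}+\frac1{b+1/s},\qquad 0\le a\le b.$$

If $ab=1$, then $Y=(as+1)/(s+a)$, and Lemma 3(b) applies.

If $ab<1$, then $a<1$ and

$$\frac1Y=a+\frac{1-a^2}{1/s+V},\qquad V=\frac{(1-a^2)s+a(2-a^2-ab)}{(b-a)s+1-a^2}.$$

Here $V$ is a resistive function of $s$, with determinant $(1-ab)^2$. The impedance of the whole network is a resistive function of $1/(1/s+V)$. By Lemma 3(a), it equals $r_1+1/(\lambda/s+G+\lambda V)$, and moreover $1/(G+\lambda V)=r_2+1/(k_2s+r_3)$. This gives a network from $\mathcal N_6$.

If $ab>1$, then $b>1$ and

$$Y=\frac1b+\frac{(b^2-1)/b}{bs+V},\qquad V=\frac{(ab^3-1)s+a(b^2-1)}{(b^2-1)s+b-a}.$$

Now $V$ is a resistive function of $1/s$, with determinant $b(ab-1)^2$. The same reasoning, applied to the admittance, gives a network from $\mathcal N_9$. ∎

## V. Reduction to five resistors

For $j\in\{4,6,7,8,9\}$, let $\mathcal M_j$ be the class of networks (4) in which $W$ is the admittance of a ladder from $\mathcal N_j$. Thus $W=1/\Phi$ for $j=4,6,7$, and $W=\Phi$ for $j=8,9$. The five resistors correspond to $R$, $Lx$, $r_1$, $r_2$ and $r_3$.

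**Lemma 9.** Let $N$ be irreducible with three storage elements, not all of one type. Then one of $N,N^i,N^d,N^p$ is equivalent to a network from some $\mathcal M_j$ with the same storage elements.

*Proof.* Apply Lemma 6. The subnetwork with admittance $W$ is irreducible and has two storage elements, at least one of them a capacitor. By Lemmas 7 and 8, it can be replaced by a network from $\mathcal N_4$ or $\mathcal N_6$–$\mathcal N_9$ with the same storage elements. ∎

## VI. A minimal generating set for $\mathcal Z_3$

Table II defines the subclasses of $\mathcal M_j$ obtained by removing one resistor, again numbered as in [1]. We shall need only the eleven classes that are not in parentheses.

**Table II.** Subclasses of $\mathcal M_j$ with at most four resistors.

| $j$ | Name of $\mathcal M_j$ in [1] | $x=0$ | $r_3=0$ | $r_1=0$ |
|---|---|---|---|---|
| 6 | $\mathcal N_{10}$ | $\mathcal N_{18}$ | $\mathcal N_{17}$ | ($\mathcal N_{16}$) |
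| 7 | $\mathcal N_{11}$ | $\mathcal N_{21}$ | $\mathcal N_{20}$ | ($\mathcal N_{19}$) |
| 8 | $\mathcal N_{12}$ | $\mathcal N_{24}$ | $\mathcal N_{23}$ | $\mathcal N_{22}$ |
| 9 | $\mathcal N_{13}$ | $\mathcal N_{27}$ | $\mathcal N_{26}$ | ($\mathcal N_{25}$) |
| 4 | $\mathcal N_{14}^i$ | $\mathcal N_{30}^i$ | $\mathcal N_{29}^i$ | ($\mathcal N_{28}^i$) |

**Theorem 10.** Let $I=\{17,18,20,21,22,23,24,26,27,29,30\}$. In each case below, the union of the listed classes is a minimal generating set.

1. For $\mathcal Z_{3,0}$: $\mathcal N_1$, $\mathcal N_2$, $\mathcal N_4$ and $\mathcal N_{15}$.
2. For $\mathcal Z_{0,3}$: $\mathcal N_1$, $\mathcal N_3$, $\mathcal N_5$ and $\mathcal N_{15}^i$.
3. For $\mathcal Z_{1,2}$: $\mathcal N_1$–$\mathcal N_3$, $\mathcal N_5$–$\mathcal N_9$, and $\mathcal N_l$, $\mathcal N_l^p$ for $l\in I$.
4. For $\mathcal Z_{2,1}$: $\mathcal N_1$–$\mathcal N_4$, $\mathcal N_6$–$\mathcal N_9$, and $\mathcal N_l^i$, $\mathcal N_l^d$ for $l\in I$.

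Together these classes form a minimal generating set for $\mathcal Z_3$. In particular, every impedance in $\mathcal Z_3$ is realized by a series-parallel network with at most three storage elements and at most four resistors.

The next theorem contains the main step and also supplies the element values. It plays the role of [1, Theorems 24–27].

**Theorem 11.** Let $N$ be irreducible with three storage elements, not all of one type. Then one of $N,N^i,N^d,N^p$ is equivalent to a network from some $\mathcal M_j$ with the same storage elements and the following properties. Its impedance $Z$ satisfies

$$R=Z(-x),\qquad W=\frac1{Z(s)-Z(-x)}-\frac1{L(s+x)}, \tag{5}$$

its ladder parameters are obtained from $\Phi=W^{\pm1}$ by two applications of (3), and one of the following holds.

(a) $Z$ is bicubic and $L=Z'(-x)$, so that the ladder parameters are rational functions of $x$. Either $x=0$, or $x$ is an isolated zero of $r_3$, or $j=8$ and $x$ is an isolated zero of $r_1$.

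(b) $Z$ is biquadratic. Either $r_3=0$, or $j=8$ and $r_1=0$.

**Remark 12.** Theorem 10 is the content of [1, Lemmas 18–19 and Theorems 20–21], except that the lists there also include $l=25$. The generating property of those lists follows at once from Theorem 10.

The class $\mathcal N_{25}$ is, however, not generic. For $j=9$ we have $r_1=W(\infty)$, so by (4) every impedance of $\mathcal N_{25}$ has a pole at infinity. Its realizability set therefore lies in the hyperplane $q_3=0$ and has dimension at most seven, while the class contains networks with seven elements. So $\mathcal N_{25}$ and its images should be deleted from the lists in [1], and Theorem 10 shows that no impedance is lost by doing so.

**Remark 13.** In case (a), a realization is found by a finite search. For each of the four symmetries and each $j$, test $x=0$ and the relevant isolated zeros, and keep any candidate with admissible parameters and $R,x\ge0$, $L>0$. In case (b), as in [1], the search is over two parameters $(x,L)$ linked by one equation.

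## VII. A minimal generating set for $\mathcal Z_3$: proofs

We first prove Theorem 11, then establish genericity, and finally deduce Theorem 10.

*Proof of Theorem 11.* By Lemma 9, after applying a symmetry, we may assume that $Z$ is the impedance of an irreducible network from $\mathcal M_j$ for some $j\in J$. Here $J=\{4\}$ or $J=\{6,7,8,9\}$, according as the network has two capacitors or one.

*Step 1: an extremal realization.* In (4), write $L(s+x)$ as $Ls+R'$, and let

$$(R,R',L,r_1,r_2,r_3,k_1,k_2)\in[0,\infty]^8,$$

with $1/0=\infty$ and $1/\infty=0$. For fixed $s>0$, the right-hand side of (4) is formed by addition, inversion and multiplication by $s^{\pm1}$. These operations are continuous on $[0,\infty]$. So, for each $j\in J$, the set $K_j$ of parameter vectors for which (4) holds at every $s>0$ is compact.

Every point of $K_j$ gives a network from $\mathcal M_j$. Clearly $R<\infty$, and each of the following would contradict irreducibility:

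- If $L$, $k_1$ or $k_2$ is $0$ or $\infty$, then a storage element becomes a short or open circuit.
- If $R'$ or some $r_l$ is $\infty$, then a storage element is disconnected or short-circuited.
- If $j=4$ and $r_2=0$, then the two capacitors merge.

In particular, $x=R'/L$ is continuous on each $K_j$. Among all points of the sets $K_j$ with $j\in J$, choose one that minimizes $x$ and, subject to this, minimizes $L$.

*Step 2: a deformation.* By Corollary 5, $W\in\mathcal R_2$. There are two cases.

*Case A: $W$ is finite at $-x$.* Lemma 4, with $\sigma=1/(s+x)$, shows that $Z$ is bicubic, that (5) holds, and that $L=Z'(-x)$. If $x=0$, we are done. Otherwise, for small $t>0$, apply Lemma 4 with $x_t=x-t$ in place of $x$. This gives $W_t\in\mathcal R_2$ and

$$L_t=Z'(-x+t)>0,\qquad R_t=Z(-x+t)>R,$$

where both inequalities follow from $Z'(-x)=L>0$.

*Case B: $W$ has a pole at $-x$.* Write $W=p/q$ in lowest terms, so that $s+x$ divides $q$. Then $1/(Z-R)$ can be written with denominator $q$ and a numerator of degree at most two. By Lemma 3(b) and irreducibility, $\deg Z\geq2$, so nothing cancels. Hence $Z$ is biquadratic and $Z(-x)=R$, which gives (5). Put

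$$R_t=R,\qquad x_t=x,\qquad \frac1{L_t}=\frac1L+t,\qquad W_t=W-\frac t{s+x}.$$

The function $W_t$ also has denominator $q$. So, for small $t$, it lies in $\mathcal R_2$ and has the same poles as $W$.

In both cases, for small $t>0$, equation (4) holds for the same $Z$ with parameters $R_t\ge0$, $x_t\ge0$, $L_t>0$ and $W_t$. The curve $W_t$ in $\mathcal R_2$ is rational in $t$ and tends to $W$. Either $x_t<x$, or $x_t=x$ and $L_t<L$. By the choice made in Step 1, *$W_t$ is not the admittance of a network from any $\mathcal N_j$ with $j\in J$.*

*Step 3: a resistor vanishes.* By Corollary 5, the function $\Phi^t=W_t^{\pm1}$ has ladder coordinates $r_l(t)$ and $k_l(t)$. They are rational in $t$ and tend to $r_l$ and $k_l$. In particular $k_l(t)>0$, and each $r_l(t)$ has a fixed sign, possibly zero, for small $t>0$.

We may assume that $r_2(t)$ is admissible. This is clear if $r_2>0$. If $r_2=0$, then $j\ne4$ and

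$$\Phi=r_1+\frac1{k_1\sigma_1+k_2\sigma_2+r_3}.$$

The ladder then also belongs to the class with $\sigma_1$ and $\sigma_2$ interchanged, that is, with $j$ changed by $6\leftrightarrow7$ or $8\leftrightarrow9$. In either system of coordinates, (1) gives

$$r_2(t)=\Phi^t\big|_{\sigma_1=0}-\Phi^t\big|_{\sigma_1=\infty}.$$

So the two versions of $r_2(t)$ are negatives of each other, and we choose $j$ so that $r_2(t)\ge0$.

Step 2 now forces $r_1(t)<0$ or $r_3(t)<0$ for small $t>0$. Thus *one of $r_1(t)$, $r_3(t)$ vanishes at $t=0$ but not identically.* If it is $r_3(t)$, or if it is $r_1(t)$ and $j=8$, we are done.

*Step 4: the remaining cases.* Suppose that it is $r_1(t)$ and $j\ne8$. Recall that $r_1(t)$ is the value of $\Phi^t$ at the pole of $\sigma_1$.

If $j=9$, then $W(\infty)=0$, so $Z(\infty)=\infty$. By (4), $W_t(\infty)=0$ for all small $t$. So $r_1(t)$ vanishes identically, a contradiction.

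Hence $j\in\{4,6,7\}$, and $W=k_1\sigma_1+1/\Phi_2$ has a pole at the pole of $\sigma_1$. In Case B, $W_t$ has this pole too, and we reach the same contradiction. So $Z$ is bicubic, and

$$\frac1{Z-R}=k_1\sigma_1+\Big(\frac1{L(s+x)}+\frac1{\Phi_2}\Big).$$

After applying $i$ if $\sigma_1=s$, the first term is the admittance of a single inductor. The bracket is the admittance of a subnetwork containing the other two storage elements, which we replace by a ladder as in Lemma 9. The result is a network from some $\mathcal M_j$ with $x=0$. Its impedance is bicubic, so the new $W$ is finite at $0$, and Lemma 4 gives (5) and $L=Z'(0)$. ∎

The next proof uses the derivative test for genericity from [11], in a form that follows directly from the inverse function theorem.

**Lemma 14.** Every class listed in Theorem 10 is generic.

*Proof.* Each class has $n$ storage elements and at most $2n+1$ elements in all. So it suffices to show that its impedances contain a nonempty open subset of $\mathcal R_n$, for then its realizability set has dimension $2n+2$. This property is clear for $\mathcal N_1$ and is preserved by $i$ and $d$. For the classes in Table I, it follows from Corollary 5. For the five classes with $x=0$, take $R$ and all $r_l$ positive. Then $W(0)$ is finite, and the property follows from Corollary 5 and Lemma 4.

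Six classes remain: those with $r_3=0$, and that with $j=8$ and $r_1=0$. In each, fix positive values of the four free ladder parameters. Then $W(\infty)$ is finite and nonzero, because $\Phi(\infty)$ equals $r_1$ if $\sigma_1=s$ and equals $r_1+r_2$ otherwise. Let $T$ be the span of the partial derivatives of $W$ with respect to these four parameters. By Corollary 5, $\dim T=4$. Scaling $W$ does not leave the class, so $W\in T$.

Take $R>0$, and take $x>0$ so large that $W(-x)$ is finite. Then $Z\in\mathcal R_3$ by Lemma 4. By the inverse function theorem, it suffices to find $L$ and $x$ for which the seven partial derivatives of $Z$ are linearly independent. Put $Y=1/(Z-R)$. After multiplication by $Y^2$, these derivatives span the same space as

$$Y^2,\qquad \frac1{s+x},\qquad \frac1{(s+x)^2},\qquad T.$$

Modulo the second and third of these, $Y^2$ equals

$$W^2+\frac2L D_x,\qquad\text{where } D_x=\frac{W(s)-W(-x)}{s+x}.$$

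Neither this function nor any member of $T$ has a pole at $-x$. So the derivatives are independent unless $W^2+(2/L)D_x\in T$.

Suppose that this membership holds for all $L>0$ and all large $x$. Then $W^2\in T$ and $xD_x\in T$. Since $T$ is finite-dimensional, letting $x\to\infty$ gives $W-W(\infty)\in T$, and hence $1\in T$. We show that $T$ cannot contain both $1$ and $W^2$.

- If $j=4$ and $r_3=0$, or if $j=8$ and $r_1=0$, then $W(0)=0$ throughout the class. So every member of $T$ vanishes at $0$, and $1\notin T$.
- If $j\ge6$ and $r_3=0$, then $\Phi=r_1+\sigma_2/k_1+O(\sigma_2^3)$ as $\sigma_2\to0$. No partial derivative of $\Phi$ has a $\sigma_2^2$ term, whereas $\Phi^2$ has one. So $\Phi^2$ is not in the span of these derivatives. For $\Phi=W$ this says that $W^2\notin T$. For $\Phi=1/W$ the span is $\Phi^2T$, and it says that $1\notin T$.

This contradiction completes the proof. ∎

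*Proof of Theorem 10.* Given $Z\in\mathcal Z_{m,n}$ with $m+n=3$, take an irreducible realization $N$ with at most $m$ capacitors and $n$ inductors. If $N$ has at most two storage elements, or if they are all of one type, then Lemmas 7 and 8 give a realization from a listed class.

Otherwise, Theorem 11 shows that $N$ is equivalent to a network with the same storage elements from one of $\mathcal N_l$, $\mathcal N_l^i$, $\mathcal N_l^d$, $\mathcal N_l^p$, with $l\in I$. The classes $\mathcal N_l$ and $\mathcal N_l^p$ have one capacitor and two inductors, and $\mathcal N_l^i$ and $\mathcal N_l^d$ have two capacitors and one inductor. So each list is a generating set, and it is minimal by Lemma 14. ∎

## VIII. Conclusions

For series-parallel networks with at most three energy storage elements, the bound of four resistors follows from compactness and the continuity of a continued fraction expansion. If $x$, $r_1$, $r_2$ and $r_3$ were all positive at an extremal realization, then a small deformation would give a more extreme one. A closer look at which parameter vanishes gives the generating set of [1] with four classes removed, and all the remaining classes are generic.

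Minimality is meant in the sense of Definition 1, and we do not claim that every remaining class is indispensable. The proof relies on one branch having a single storage element and the other being a ladder. It therefore does not settle the case of four or more storage elements.
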